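# Causal isotonic regression without trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal isotonic regression estimates a monotone dose-response curve by isotonizing inverse-weighted pseudo-outcomes. It has no bandwidth, but its theory assumes bounded weights. This assumption fails for Gaussian exposures, and trimming, the usual remedy, brings back a tuning parameter. We ask whether trimming is needed. When the pseudo-outcomes have tail index $\alpha\in(1,2)$, we show that the untrimmed estimator converges, doubly robustly, to a stable analogue of Chernoff's distribution. The limit has mean zero and tail index $2\alpha-1$. As a result, sample splitting restores normal inference exactly when $\alpha\ge 3/2$, while a local bootstrap is valid for every $\alpha$. For a known exposure mechanism whose overlap is comparable across exposure levels, we find the minimax rate for every distribution of the weights. The untrimmed estimator always attains this rate in absolute error. In squared error, it can miss the rate by a power of $n$ when supplied with the true outcome regression. It always attains the rate when supplied with a particular false one: a step function that falls from one to zero at the exposure level of interest.

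## 1 Introduction

### 1.1 Motivation and literature review

Westling, Gilbert and Carone (2020), hereafter WGC, estimate a monotone dose-response curve by isotonic regression of the pseudo-outcomes of Kennedy et al. (2017). Their estimator converges at rate $n^{-1/3}$ to a multiple of Chernoff's distribution, even if one of its two nuisance estimators is inconsistent. Related theory and applications are given by van der Vaart and van der Laan (2006), Westling and Carone (2020), Wolock et al. (2024) and Doss (2025). In all of this work the pseudo-outcomes have finite variance.

With a continuous exposure, this is a real restriction. If the exposure and covariates are jointly normal and dependent, the inverse density weights are unbounded. Their conditional variance is infinite once the covariates explain more than half of the variance of the exposure. The weights can be trimmed (Branson et al., 2023), but the threshold governs a bias-variance trade-off of the kind that isotonic regression was meant to avoid. This raises a question that does not appear to have been asked: *does causal isotonic regression need trimming at all?*

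For binary exposures, weak overlap is known to produce slow rates and stable limits (Khan and Tamer, 2010; Ma and Wang, 2020; Heiler and Kazak, 2021), and thresholding can restore normality (Dorn, 2025). For finitely many actions, Ma et al. (2022) attain the design-specific minimax squared error by optimized truncation. These estimators are averages, whereas isotonic regression responds nonlinearly to a large weight.

For isotonic regression itself, risk bounds under moment conditions are given by Zhang (2002) and Kuchibhotla and Patra (2022). Anevski and Hössjer (2006) give a general scheme leading to convex minorants of self-similar processes, and our limit has the form that their scheme suggests. The same law occurs in Burgers turbulence (Bertoin, 1998; Abramson, 2013). Its tails were studied by Bertoin, and we claim no novelty for their order. We have not seen the statistical consequences drawn.

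### 1.2 Parameter of interest and overlap

We observe $n$ independent copies of $O=(Y,A,W)\sim P_0$. The exposure $A$ has a continuous distribution function $F_0$, strictly increasing on its support, and the covariates $W$ have law $Q_0$. The parameter of interest is
$$\theta_0(u):=\int\mu_0(u,w)\,Q_0(dw),\qquad \mu_0(u,w):=E_0(Y\mid A=u,W=w).$$
Under the usual identification conditions, this is the mean potential outcome at exposure $u$. We assume that $\theta_0$ is non-decreasing, write $\theta_0=\psi_0\circ F_0$, and fix $a$ with $0<F_0(a)<1$. All outcome regressions, true or estimated, take values in $[0,1]$.

Let $g_0(u,w)$ be the ratio of the conditional to the marginal density of the exposure. Given $A=u$, the covariates have law $g_0(u,w)Q_0(dw)$. We assume $g_0>0$ but place no bound on the weight $\omega:=1/g_0(A,W)$. When $g_0$ vanishes, the problem is instead one of partial identification (see, e.g., Koo et al., 2026).

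### 1.3 Contribution and organization of the article

In this article, we:

1. derive the doubly-robust limit distribution of the untrimmed estimator when the pseudo-outcomes have infinite variance;
2. determine the minimax rate for an arbitrary weight distribution, and the losses under which the estimator attains it;
3. show that a deliberately false outcome regression attains this rate in squared error without tuning;
4. find the exact range in which sample splitting yields normal inference, and give a bootstrap that is valid beyond it.

Section 2 defines the estimator and its limit. Section 3 contains the distribution theory and risk bounds, and Section 4 treats confidence intervals. Section 5 works out the Gaussian model, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 The estimator and its limit

### 2.1 Review of causal isotonic regression

For a regression $\mu$, a positive function $g$ and a covariate law $Q$, define
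$$\xi_{\mu,g,Q}(y,u,w):=\frac{y-\mu(u,w)}{g(u,w)}+\int\mu(u,w')\,Q(dw').$$
We use the cross-fitted estimator of WGC with a fixed number $V$ of equal folds. The estimators $\mu_{n,v}$ and $g_{n,v}$ are computed outside fold $v$, and $Q_{n,v}$ is the empirical covariate law inside it. For observation $i$ in fold $v$, set $\xi_i:=\xi_{\mu_{n,v},g_{n,v},Q_{n,v}}(O_i)$.

We label observations outward from $a$, so that
$$\cdots<A_{-2}<A_{-1}\le a<A_{+1}<A_{+2}<\cdots .$$
The estimator $\theta_n(a)$ is the fitted value at position $-1$ in the isotonic regression of $\ldots,\xi_{-2},\xi_{-1},\xi_{+1},\xi_{+2},\ldots$. It is set to zero if there is no such position. We write $\tilde\theta_n(a)$ for its projection onto $[0,1]$.

### 2.2 Definition of the stable Chernoff distribution

Let $1<\alpha<2$, and let $p_+,p_-\ge0$ sum to one. Let $S$ be the two-sided, mean-zero stable process with $S(0)=0$ and Lévy measure
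$$\nu(x,\infty)=p_+x^{-\alpha},\qquad \nu(-\infty,-x)=p_-x^{-\alpha}.$$
For $\alpha=2$, let $S$ be standard Brownian motion. We define $\mathbb W$ as the right derivative at zero of the greatest convex minorant of $t\mapsto S(t)+t^2/2$, and put
$$\beta:=\frac{\alpha-1}{2\alpha-1}.$$
When $\alpha=2$, $\mathbb W$ is $4^{1/3}$ times a standard Chernoff variable.

## 3 Theoretical properties

### 3.1 Convergence in distribution

The following conditions refer to a fixed neighborhood $\mathscr N$ of $a$. In (A4), expectations hold the nuisance estimators fixed.

**(A1)** $\psi_0$ is differentiable at $F_0(a)$, with derivative $\tau>0$.

**(A2)** There are $\mu_\infty$ and $g_\infty>0$ such that, at each $(u,w)$, either $\mu_\infty=\mu_0$ or $g_\infty=g_0$. For some $\delta\in(0,1]$, the residual $\varepsilon:=\xi_{\mu_\infty,g_\infty,Q_0}(O)-\theta_0(A)$ satisfies $E_0|\varepsilon|^{1+\delta}<\infty$ and $\sup_{u\in\mathscr N}E_0(|\varepsilon|^{1+\delta}\mid A=u)<\infty$.

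**(A3)** One of the following holds.

- (a) The laws of $\varepsilon^2$ given $A=u$, for $u\in\mathscr N$, are uniformly integrable, and $E_0(\varepsilon^2\mid A=u)\to\kappa_0>0$ as $u\to a$. We then set $\alpha=2$ and $r_n=(\kappa_0/n)^{1/3}$.
- (b) There is a function $H$, regularly varying with index $-\alpha\in(-2,-1)$, such that $P_0(\pm\varepsilon>x\mid A=u)/H(x)\to p_\pm$ whenever $x\to\infty$ and $|F_0(u)-F_0(a)|\log x\to0$. We then choose $r_n$ so that $nr_n^2\to\infty$ and $nr_nH(nr_n^2)\to1$.

**(A4)** For each $v$, the difference $\Delta_v:=\xi_{\mu_{n,v},g_{n,v},Q_0}(O)-\xi_{\mu_\infty,g_\infty,Q_0}(O)$ satisfies:

- (a) $E_0|\Delta_v|=o_P(1)$;
- (b) $\sup_{u\in\mathscr N}|E_0(\Delta_v\mid A=u)|=o_P(r_n)$;
- (c) $\sup_{u\in\mathscr N}E_0[\min\{|\Delta_v|,\Delta_v^2/(nr_n^2)\}\mid A=u]=o_P(r_n)$.

**Theorem 1 (Convergence in distribution).** *Under (A1)–(A4), $r_n=n^{-\beta+o(1)}$ and*
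$$r_n^{-1}[\theta_n(a)-\theta_0(a)]\xrightarrow{d}\tau^{\beta}\,\mathbb W .$$

Under (A3a), this is the limit found by WGC. Condition (A3b) allows the tail index itself to vary smoothly with the exposure.

The conditional mean in (A4b) is the familiar product remainder $\int(\mu_{n,v}-\mu_0)(1-g_0/g_{n,v})\,dQ_0$. Condition (A4c) replaces mean-square consistency, which implies it when $\alpha=2$. Both hold if $E_0(|\Delta_v|\mid A=u)=O_P(n^{-1/2})$ uniformly on $\mathscr N$.

### 3.2 Moments of the limit distribution

**Theorem 2 (Mean and tails).** *For $1<\alpha<2$ and any $p_\pm$, we have $E\,\mathbb W=0$ and*
$$\lim_{x\to\infty}x^{2\alpha-1}P(\pm\mathbb W>x)=\frac{2^\alpha p_\pm}{2\alpha-1}.$$
*In particular, $\mathbb W$ has finite variance if and only if $\alpha>3/2$.*

The limit is therefore centered even when it is skewed. The exponent has a simple informal explanation. Isotonic regression spreads an outlier of mass $y$ over a block whose width and height are both of order $y^{1/2}$. An error of size $x$ thus needs an outlier of size $x^2$ within distance $x$, which has probability of order $x\cdot x^{-2\alpha}$.

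### 3.3 The best possible rate

For the rest of Section 3, $Y\in[0,1]$. We measure overlap at exposure $u$ by
$$\Lambda_u(t):=\int\min\Big\{1,\frac1{t\,g_0(u,w)}\Big\}Q_0(dw)=E_0\big[\min(\omega,\omega^2/t)\mid A=u\big],$$
and define $\rho_n$ as the unique positive solution of
$$\Lambda_a(n\rho_n^2)=\rho_n .$$
This mixture of truncated first and second moments is the one used by Klass (1980) for sums. If $\int g_0(a,w)^{-1}Q_0(dw)<\infty$, then $\rho_n\asymp n^{-1/3}$.

**Theorem 3 (Lower bound).** *Let $Y$ be binary, $L\ge4$ and $\rho>0$. On the set $\{u:|F_0(u)-F_0(a)|\le\rho\}$, suppose that $1/L\le\mu_0\le1-1/L$, that $\Lambda_u(n\rho^2)\ge\rho/L^3$, and that the corresponding difference quotients of $\psi_0$ are at least $1/L$. Then there is a law $P_1$, with the same distribution of $(A,W)$ and a non-decreasing curve $\theta_1$, such that every estimator $T_n$ satisfies*
$$\max_{j\in\{0,1\}}P_j\big(|T_n-\theta_j(a)|\ge\rho/(4L^4)\big)\ge\tfrac14 .$$
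*If (A2)–(A3) hold with $g_\infty=g_0$, the hypothesis on $\Lambda_u$ holds with $\rho=r_n$ for some $L$ and all large $n$.*

Thus, when $g_0$ is estimated consistently, neither trimming nor any other modification improves the rate in Theorem 1 in the local minimax sense.

### 3.4 Risk of the untrimmed estimator

We now drop the assumption of regular variation. Write $G_u(t):=P_0(\omega>t\mid A=u)$, and consider the following conditions for some $L\ge4$.

**(B1)** The exposure mechanism is known, so that $g_{n,v}=g_0$. Also, $1/L\le F_0(a)\le1-1/L$, and all difference quotients of $\psi_0$ lie in $[1/L,L]$.

**(B2)** $G_u(t)\le L\,G_{u'}(t/L)$ for all $u,u',t$.

Condition (B2) makes overlap comparable across exposure levels, but does not limit how poor it is. For example, let $W$ be uniform on $[0,1)$, and let $A$ be $W$ plus independent noise modulo one. Then $G_u$ does not depend on $u$, and $g_0(u,W)$ can have any positive distribution with mean one.

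Condition (B2) implies $\Lambda_u\ge\Lambda_a/L^3$. Applying Theorem 3 with $\mu_0(u,w)=1/4+F_0(u)/2$ shows that, for each such design, no estimator beats $\rho_n$ uniformly over the outcome laws allowed by (B1).

**Theorem 4 (Risk bounds).** *Suppose (B1)–(B2) hold, and let the outcome regressions $\mu_{n,v}$ be arbitrary.*

*(i) For all $n$, $E_0|\tilde\theta_n(a)-\theta_0(a)|\le C\rho_n$, where $C$ depends only on $L$ and $V$.*

*(ii) If $G_a$ is regularly varying with index $-\alpha\in(-2,-1)$, then $\rho_n=n^{-\beta+o(1)}$, and $E_0|\tilde\theta_n(a)-\theta_0(a)|^p=O(\rho_n^p)$ for $0<p<2\alpha-1$.*

*(iii) If in addition $Y$ is binary, $1/L\le\mu_0\le1-1/L$ and $\mu_{n,v}=\mu_0$, then $E_0|\tilde\theta_n(a)-\theta_0(a)|^p\ge n^{1-\alpha+o(1)}$. For $p>2\alpha-1$, this exceeds $\rho_n^p$ by a power of $n$.*

In worst-case absolute error, trimming can therefore gain at most a constant factor. In squared error, the same is true when $\alpha>3/2$. When $\alpha<3/2$, the estimator is suboptimal in squared error even though both nuisance functions are known.

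### 3.5 Use of a false outcome regression to avoid trimming

The harmful outliers are positive ones to the left of $a$ and negative ones to the right, since these violate the ordering across $a$. We can exclude both by taking
$$\mu_{n,v}(u,w)=I(u\le a).$$
The pseudo-outcomes become
$$\xi_{-i}=1-(1-Y_{-i})\,\omega_{-i}\le1,\qquad \xi_{+i}=Y_{+i}\,\omega_{+i}\ge0 .$$
By double robustness, they remain conditionally unbiased for the curve. We denote the resulting estimator, projected onto $[0,1]$, by $\theta_n^{\downarrow}(a)$. The one-sidedness of $Y\omega$ and $(1-Y)\omega$ has been used for off-policy confidence bounds (e.g., Waudby-Smith et al., 2024). Here it is combined with the order constraint.

**Theorem 5 (Optimality in squared error).** *Let $g_{n,v}=g_0$, $t>0$ and $x\ge\sup_u\Lambda_u(t)$. If there are at least $K$ exposures on each side of $a$, then*
$$P_0\Big(\theta_n^\downarrow(a)\notin\big[\theta_0(A_{-K})-x,\ \theta_0(A_{+K})+x\big]\ \Big|\ A_1,\dots,A_n\Big)\le\frac{2(t+1)}{Kx}.$$
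*Under (B1)–(B2), it follows that $E_0[\theta_n^\downarrow(a)-\theta_0(a)]^2\le C\rho_n^2$ for all $n$, where $C$ depends only on $L$.*

The quantities $t$, $x$ and $K$ enter only the analysis, and the estimator has no tuning parameter. In the setting of Theorem 4(iii) with $\alpha<3/2$, replacing the true outcome regression by this decreasing step function reduces the mean squared error by a power of $n$. The price is that $\theta_n^\downarrow(a)$ relies on $g_0$ and is computed separately for each $a$.

## 4 Construction of confidence intervals

### 4.1 Wald-type confidence intervals

The Wald intervals of WGC use Chernoff quantiles and an estimate of $E_0(\varepsilon^2\mid A=a)$. Under (A3b), this variance is infinite and the limit is not Chernoff's distribution, so their justification no longer applies. We consider two alternatives, neither of which requires $\alpha$, $p_\pm$ or $r_n$ to be estimated.

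### 4.2 Confidence intervals via sample splitting

Following Banerjee et al. (2019), WGC also compute the estimator separately on $m$ disjoint subsamples of equal size and form a Student interval. Let $T_{n,m}$ be the Student statistic of these $m$ estimates, centered at $\theta_0(a)$.

**Theorem 6 (Sample splitting).** *Suppose (A1)–(A4) hold in each subsample. As $n\to\infty$, $T_{n,m}$ converges in distribution to a variable $T_m$. As $m\to\infty$, $T_m$ converges to $N(0,1)$ if and only if $\alpha\ge3/2$. In this iterated limit, the Student interval has nominal coverage when $\alpha\ge3/2$. For fixed $p_+\ne p_-$, its limiting coverage tends to zero as $\alpha\downarrow1$.*

For $3/2\le\alpha<2$, normal inference is thus obtained from pseudo-outcomes that lie outside the normal domain of attraction, without altering any of them. Isotonization is responsible for this. A local average has an $\alpha$-stable limit, and averaging over subsamples leaves that limit stable.

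### 4.3 Confidence intervals via local resampling

Choose an integer $k$ and proceed as follows.

1. Let $\bar\xi_-$ and $\bar\xi_+$ be the means of $\xi_{-1},\dots,\xi_{-k}$ and of $\xi_{+1},\dots,\xi_{+k}$. Set $\bar\xi=(\bar\xi_-+\bar\xi_+)/2$ and $\tau_n=(n/k)(\bar\xi_+-\bar\xi_-)$.
2. Draw $e^*_{\pm1},\dots,e^*_{\pm k}$ with replacement from the $2k$ values $\xi_{\pm i}-\bar\xi$.
3. Isotonize the sequence $z^*_{\pm i}=\pm\tau_ni/n+e^*_{\pm i}$. Let $q^*_p$ be the conditional $p$-quantile of the fitted value at position $-1$.

**Theorem 7 (Local bootstrap).** *Suppose (A1)–(A4) hold, $k/(nr_n)\to\infty$ and $k\log n/n\to0$. For $0<\gamma<1$, the interval $[\theta_n(a)-q^*_{1-\gamma/2},\ \theta_n(a)-q^*_{\gamma/2}]$ contains $\theta_0(a)$ with probability tending to $1-\gamma$.*

The choice $k=\lceil n/\log^2n\rceil$ is allowed for every $\alpha\in(1,2]$. Resampling around a smooth trend is the usual remedy in cube-root problems (Sen et al., 2010). The ordinary bootstrap of a mean also fails under infinite variance (Athreya, 1987). Here, only about $nr_n\ll k$ draws affect the fit, so the procedure acts like a bootstrap with a small resample size (Arcones and Giné, 1989).

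## 5 Gaussian exposures

Let $(A,W)$ be jointly normal, with $A$ standardized and squared multiple correlation $R^2\in(0,1)$. Put $s^2=1-R^2$ and $B=[A-E_0(A\mid W)]/s$. Then $\omega=s\exp\{(B^2-A^2)/2\}$, and given $A=u$ we have $B\sim N(su,R^2)$. Hence, for large $x$,
$$G_u(x)=\bar\Phi\Big(\frac{y-su}R\Big)+\bar\Phi\Big(\frac{y+su}R\Big),\qquad y=\{2\log(x/s)+u^2\}^{1/2},$$
where $\bar\Phi$ is the normal survival function. By Mills' ratio, each term is regularly varying with index $-1/R^2$. Replacing $u$ by $a$ changes its logarithm by $O(|u-a|\sqrt{\log x})$. At $u=a$, the ratio of the two terms tends to $0$, $1$ or $\infty$.

Let $Y\in[0,1]$, and let $g_{n,v}$ be the Gaussian maximum likelihood estimator. Suppose that $\int|\mu_{n,v}-\mu_\infty|(u,w)\,Q_0(dw)=O_P(n^{-1/2})$, both uniformly near $a$ and after integration against $F_0$. The limit $\mu_\infty$ need not be correct.

Condition (A2) holds for small $\delta$ because $\log g_0$ is quadratic. For (A4), we have
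$$E_0(|\Delta_v|\mid A=u)\le\int|g_0/g_{n,v}-1|\,dQ_0+2\int|\mu_{n,v}-\mu_\infty|\,dQ_0 .$$
Since $|\log(g_{n,v}/g_0)|\le O_P(n^{-1/2})(1+u^2+\|w\|^2)$, the right side is $O_P(n^{-1/2})$ in both of the senses above.

If $R^2<1/2$, then (A3a) holds whenever $E_0(\varepsilon^2\mid A=u)$ is continuous and positive at $a$.

If $R^2>1/2$, suppose that the law of $e:=Y-\mu_\infty(A,W)$ given $(A,B)=(u,b)$ converges as $u\to a$ and $b\to\pm\infty$, to limits other than the point mass at zero. Conditionally on $\omega>x$ and on the sign of $B$, the pair $(\omega/x,e)$ then converges to a Pareto variable and an independent copy of the corresponding limit. Since $|e|\le1$ and $|\varepsilon-\omega e|\le1$, condition (A3b) holds with $\alpha=1/R^2$.

Under (A1), there are therefore three regimes.

| Explained variance | Rate, up to $n^{o(1)}$ | Limit | Split Student statistic | Local bootstrap |
|---|---|---|---|---|
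| $R^2<1/2$ | $n^{-1/3}$ | Chernoff | normal | valid |
| $1/2<R^2\le2/3$ | $n^{-(1-R^2)/(2-R^2)}$ | stable Chernoff | normal | valid |
| $R^2>2/3$ | $n^{-(1-R^2)/(2-R^2)}$ | stable Chernoff | not standard normal | valid |

## 6 Concluding remarks

Under the conditions above, causal isotonic regression needs no trimming either to attain the optimal rate or to support valid inference. Its one failure of rate optimality, under squared error with very heavy weights, can be removed through the choice of outcome regression.

Our results have several limitations. The risk bounds in Theorems 4 and 5 assume a known exposure mechanism, and their optimality uses the global condition (B2), which the Gaussian model does not satisfy. Theorem 6 concerns an iterated limit and does not say how fast $m$ may grow with $n$. The distribution theory omits the boundary case of tail index two with infinite variance. Finally, we have not studied the finite-sample choice of $k$.

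## Supplementary material: technical results

We use Karamata's theorem and Potter's bounds as in Bingham et al. (1987, Section 1.5). Put $N:=nr_n$ and $b_n:=nr_n^2$, so that $N^2/b_n=n$ and $N/b_n=1/r_n$.

Under (A3b), the defining relation is $(nb_n)^{1/2}H(b_n)\to1$. It has a solution because $x^{1/2}H(x)$ is regularly varying with negative index, and it gives $r_n=n^{-\beta+o(1)}$. Thus $N/b_n^2=1/(nr_n^3)$ is bounded, and it decays polynomially when $\alpha<2$.

Define
$$\varphi(x):=\min(|x|,x^2),\qquad f_s(x):=e^{\mathrm isx}-1-\mathrm isx,\qquad \Psi(s):=\log Ee^{\mathrm isS(1)}.$$
Then $\varphi(x+y)\le4\varphi(x)+4\varphi(y)$ and $|f_s|\le C_s\varphi$.

For $i$ in fold $v$, let $m_i:=\theta_0(A_i)-\theta_0(a)$ and $\zeta_i:=\int\mu_{n,v}(A_i,w)(Q_{n,v}-Q_0)(dw)$. Hoeffding's inequality, applied conditionally on $O_i$ and the training data, gives
$$P_0\big(\max_i|\zeta_i|>x+V/n\big)\le2ne^{-2nx^2/V}.\tag{1}$$
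By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-2nx^2}$ the empirical distribution function of the exposures is uniformly within $x$ of $F_0$. On that event,
$$\max_i\big|F_0(A_{\pm i})-F_0(a)\mp i/n\big|\le2x+1/n.\tag{2}$$

### Supporting lemmas

The first lemma is a form of Groeneboom's switching relation.

**Lemma 1.** *Let $\hat z$ be the isotonic fit at position $-1$ of a finite sequence $\ldots,z_{-1},z_{+1},\ldots$, and put*
$$M^-(c):=\max_{k\ge0}\sum_{i\le k}(z_{-i}-c),\qquad M^+(c):=\max_{k\ge0}\sum_{i\le k}(c-z_{+i}).$$
*Then $\hat z>c$ if and only if $M^-(c)>M^+(c)$.*

*Proof.* By the max-min formula, $\hat z>c$ if and only if some $k\ge1$ satisfies $\sum_{i\le k}(z_{-i}-c)+\sum_{i\le k'}(z_{+i}-c)>0$ for all $k'\ge0$. Since $M^+(c)\ge0$, allowing $k=0$ changes nothing. ∎

**Lemma 2.** *Let $X_1,\dots,X_k$ be independent and integrable, and put $Z(t):=\sum_{i\le\min(Nt,k)}(X_i-EX_i)$.*

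*(a) With $\sigma:=\sum_iE\varphi(X_i)$, we have $E\sup_t|Z(t)|\le2(\sigma+\sqrt\sigma)$.*

*(b) If $NE\varphi(X_i)\le\eta$ for all $i$, then for $T\ge1$,*
$$E\sup_{t\ge T}\frac{|Z(t)|}{t^2}\le\frac{8(\eta+\sqrt\eta)}T,\qquad E\sup_{t\ge0}\frac{|Z(t)|}{1+t^2}\le10(\eta+\sqrt\eta).$$

*(c) Suppose the $X_i$ depend on $n$ and have mean zero, $k/N\to\infty$, $\max_iNE\varphi(X_i)=O(1)$, and $\max_i|NEf_s(X_i)-\Psi(s)|\to0$ for every $s$. Then $Z$ converges weakly to $S$ in $D[0,T]$ for every $T$.*

*Proof.* For (a), split $X_i$ according to whether $|X_i|>1$. Use the triangle inequality for the large parts and Doob's $L_2$ inequality for the small parts. For (b), apply (a) up to times $2^{l+1}T$, divide by $4^lT^2$, and sum over $l\ge0$. For the second bound in (b), take $T=1$ and add the bound on $[0,1]$.

For (c), $Ee^{\mathrm isX_i}=1+[\Psi(s)+o(1)]/N$ uniformly in $i$, so the finite-dimensional distributions converge. By (a), for each $\eta>0$,
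$$\lim_{h\downarrow0}\limsup_n\sup_{|t-t'|\le h}P(|Z(t)-Z(t')|>\eta)=0.$$
For processes with independent increments, these two facts imply convergence in the $J_1$ topology (Skorokhod, 1957). ∎

**Lemma 3.** *Assume (A2)–(A3), let $h_n=o(1/\log n)$, and put $X=\varepsilon/b_n$. Uniformly over $|F_0(u)-F_0(a)|\le h_n$:*

*(a) $NE_0[\varphi(X)\mid A=u]$ converges to a finite positive constant;*

*(b) $NE_0[f_s(X)\mid A=u]\to\Psi(s)$ for each $s$;*

*(c) for $y\ge1$, $NE_0[(|X|-y)_+\mid A=u]$ converges to a limit that tends to zero as $y\to\infty$.*

*Proof.* It suffices to condition on $A=u_n$ for an arbitrary sequence in these windows. Under (A3a), $NEX^2\to1$ and $NE[X^2I(|X|>\eta)]\to0$ for each $\eta>0$. The three claims follow.

Under (A3b), let $f$ be absolutely continuous, with $f(0)=0$ and $|f'(y)|\le C\min(|y|,1)$. Then
$$NEf(X)=\sum_\pm\int_0^\infty\pm f'(\pm y)\,NP(\pm X>y)\,dy .$$
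Fix a large $J$. The range $b_ny<n^{1/J}$ contributes $O(n^{2/J}N/b_n^2)=o(1)$. By (A2), the range $b_ny>n^J$ contributes $O(r_n^{-1}n^{-J\delta})=o(1)$.

In between, (A3b) gives $NP(\pm X>y)=[p_\pm+o(1)]H(b_ny)/H(b_n)$ uniformly. This tends to $p_\pm y^{-\alpha}$. By Potter's bounds, it is at most $C\max(y^{-\alpha-\eta},y^{-\alpha+\eta})$, where $0<\eta<\min(\alpha-1,2-\alpha)$. Dominated convergence yields $NEf(X)\to\int f\,d\nu$. Apply this to the three functions in the statement. ∎

Let $S_1,S_2$ be independent one-sided copies of $S$. Up to the convention at jumps, $S(t)=S_2(t)$ and $S(-t)=-S_1(t)$ for $t\ge0$. Define
$$\mathbb M^-(x):=\sup_{t\ge0}\{S_1(t)-\tau t^2/2-xt\},\qquad \mathbb M^+(x):=\sup_{t\ge0}\{-S_2(t)-\tau t^2/2+xt\}.$$
These are finite because $S(t)/t\to0$ as $|t|\to\infty$.

**Lemma 4.** *For each $x$, $P[\mathbb M^-(x)=\mathbb M^+(x)]=0$ and $P(\tau^\beta\mathbb W>x)=P[\mathbb M^-(x)>\mathbb M^+(x)]$. The law of $\mathbb W$ has no atoms.*

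*Proof.* As $t\downarrow0$, $P[S_1(t)>\tau t^2/2+xt]\to P[S(1)>0]>0$. Blumenthal's zero-one law therefore gives $\mathbb M^-(x)>0$ almost surely. Hence this supremum equals the supremum over $t\ge1/l$ for some integer $l$. For fixed $l$, the latter is $S_1(1/l)$ plus an independent variable, so it has no atoms. Thus $\mathbb M^-(x)$ has no atoms, and independence excludes ties.

Put $U(t)=S(t)+\tau t^2/2-xt$. Its infima on the two half-lines are $-\mathbb M^-(x)$ and $-\mathbb M^+(x)$. Suppose $\mathbb M^-(x)>\mathbb M^+(x)$. Since $U$ is continuous at zero and grows superlinearly, the line $-\mathbb M^-(x)+\eta(t+h)$ lies below $U$ for some $h,\eta>0$. The convex minorant of $U$ at zero therefore exceeds its infimum on $(-\infty,0]$, so its slope at zero is positive. Similarly, the reverse inequality gives a negative slope.

By self-similarity, the slope at zero of the minorant of $S(t)+\tau t^2/2$ is distributed as $\tau^\beta\mathbb W$. The remaining claims follow. ∎

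**Lemma 5.** *Consider random sequences as in Lemma 1, whose lengths on both sides divided by $N$ tend to infinity in probability. Put $C^\pm(t):=b_n^{-1}\sum_{i\le Nt}z_{\pm i}$. Suppose that:*

*(a) $(C^-(t)+\tau t^2/2,\ C^+(t)-\tau t^2/2)$ converges weakly to $(S_1,S_2)$ in $D[0,T]^2$ for every $T$;*

*(b) for some $c>0$, $\lim_{T\to\infty}\liminf_nP[\pm C^\pm(t)\ge ct^2\text{ for all available }t\ge T]=1$.*

*Then $\hat z/r_n\xrightarrow{d}\tau^\beta\mathbb W$.*

*Proof.* We have $M^-(r_nx)/b_n=\sup_t\{C^-(t)-x\lfloor Nt\rfloor/N\}$, and similarly for $M^+$. By (b), restricting these suprema to $[0,T]$ changes them with arbitrarily small probability when $T$ is large. By (a) and the continuous mapping theorem, $(M^-(r_nx),M^+(r_nx))/b_n$ therefore converges to $(\mathbb M^-(x),\mathbb M^+(x))$. Now apply Lemmas 1 and 4. ∎

### Proof of Theorem 1

We verify the hypotheses of Lemma 5 for
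$$z_i=\xi_i-\theta_0(a)=m_i+\varepsilon_i+\Delta_v(O_i)+\zeta_i .$$
We work on the event (2) with $x=n^{-2/5}=o(r_n)$. This event depends only on the exposures and has probability tending to one.

**The drift.** By (A1), $b_n^{-1}\sum_{i\le Nt}m_{\pm i}\to\pm\tau t^2/2$ uniformly on bounded intervals. Monotonicity and $\tau>0$ give $|\theta_0(u)-\theta_0(a)|\ge c|F_0(u)-F_0(a)|$ for all $u$ and some $c>0$. Hence, for large $n$, $\pm b_n^{-1}\sum_{i\le Nt}m_{\pm i}\ge ct^2/4$ for all available $t\ge1$.

**The noise.** Given the exposures, the $\varepsilon_i$ are independent. They have mean zero because, by (A2),
$$E_0(\varepsilon\mid A=u)=\int(\mu_\infty-\mu_0)(1-g_0/g_\infty)\,dQ_0=0.$$
Put $k_n=\lceil n/\log^2n\rceil$ and $Z^\pm(t)=b_n^{-1}\sum_{i\le Nt}\varepsilon_{\pm i}$. Lemma 3 applies to the first $k_n$ observations on each side. By Lemma 2, $(Z^-,Z^+)$ converges to $(S_1,S_2)$, and the conditional mean of $\sup_{T\le t\le k_n/N}|Z^\pm(t)|/t^2$ is $O(1/T)$.

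For the remaining range, apply Lemma 2(a) to $\varepsilon_i/n^{1/(1+\delta)}$ and use $\varphi(x)\le|x|^{1+\delta}$. The largest partial sum of the $\varepsilon_{\pm i}$ is $O_P(n^{1/(1+\delta)})$. Therefore
$$\sup_{t\ge k_n/N}|Z^\pm(t)|/t^2\le nk_n^{-2}\,O_P(n^{1/(1+\delta)})=o_P(1).$$

**The nuisance terms.** We show that these contribute $o_P(1)(1+t^2)$ to $C^\pm(t)$, uniformly in $t$. By (1), $\max_i|\zeta_i|=o_P(r_n)$, which contributes $o_P(1)t$.

Fix a fold $v$, and condition on all exposures and on the observations outside that fold. For some $c'>0$, the first $c'n$ exposures on each side lie in $\mathscr N$. In this range, the conditional means of the $\Delta_v(O_i)$ contribute $o_P(1)t$ by (A4b). Condition (A4c) says that $NE_0[\varphi(\Delta_v/b_n)\mid A=u]=o_P(1)$ uniformly on $\mathscr N$. By Lemma 2(b), the centered sums thus contribute $o_P(1)(1+t^2)$.

For $Nt\ge c'n$, the contribution of fold $v$ divided by $t^2$ is at most $(c')^{-2}n^{-1}\sum_i|\Delta_v(O_i)|$, with the sum taken over the fold. This is $o_P(1)$ by (A4a).

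Combining the three parts gives both hypotheses of Lemma 5. ∎

### Proof of Theorem 2

**The tails.** Removing the jumps larger than $y$ and applying Kolmogorov's inequality gives the standard bound
$$P\big(\sup_{s\le t}|S(s)|>y\big)\le Cty^{-\alpha}.\tag{3}$$
Take $\tau=1$ in Lemma 4, substitute $t=xs$ and divide by $x^2$. With $\lambda=x^{1/\alpha-2}$, so that $\lambda^\alpha=x^{1-2\alpha}$, we obtain $P(\mathbb W>x)=P(U_1>U_2)$ for the independent variables
$$U_1=\sup_{s\ge0}\{\lambda S_1(s)-s-s^2/2\},\qquad U_2=\sup_{s\ge0}\{-\lambda S_2(s)+s-s^2/2\}.$$

We first show that, for fixed $z>0$ and $h(s)=z+s+s^2/2$,
$$\lambda^{-\alpha}P(U_1>z)\to p_+\int_0^\infty h(s)^{-\alpha}ds\qquad(\lambda\to0).\tag{4}$$
By (3) on dyadic intervals, the probability that $\lambda S_1$ crosses $h$ after time $T$ is at most $C\lambda^\alpha T^{1-2\alpha}$.

On $[0,T]$, call a jump of $\lambda S_1$ large if its absolute size exceeds $\lambda^{1/4}$. Two large jumps occur with probability $O(\lambda^{3\alpha/2})$. With the large jumps removed, the process has mean $o(1)$, and its second and fourth cumulants are $o(\lambda^\alpha)$. For fixed $\eta\in(0,z)$, Doob's $L_4$ inequality shows that it leaves $[-\eta,\eta]$ with probability $o(\lambda^\alpha)$.

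Outside these exceptional events, a crossing occurs if there is a jump exceeding $h(s)+\eta$ at some time $s$. Since $h$ is increasing, a crossing occurs only if there is a jump exceeding $h(s)-\eta$ at some time $s$. These two events have probabilities $\lambda^\alpha p_+\int_0^T(h\pm\eta)^{-\alpha}ds+o(\lambda^\alpha)$. Letting $\eta\downarrow0$ and $T\to\infty$ proves (4).

Next let $0<d\le1/8$. If $U_2\le d$, then $\lambda S_2(4d)\ge d$ and $\lambda S_2(1)\ge1/4$. Hence
$$P(U_2\le d)\le P[\lambda S_2(4d)\ge\tfrac18]+P[\lambda S_2(4d)\ge d]\,P[\lambda S_2(1-4d)\ge\tfrac18]\le Cd\lambda^\alpha+o(\lambda^\alpha).$$
Also, $U_2\to1/2$ in probability. By independence,
$$P(U_1>U_2)\ge P(U_1>\tfrac12+\eta)\,P(U_2<\tfrac12+\eta),$$
$$P(U_1>U_2)\le P(U_1>\tfrac12-\eta)+P(U_1>d)\,P(U_2<\tfrac12-\eta)+P(U_2\le d).$$
Divide by $\lambda^\alpha$, let $\lambda\to0$, and then let $d,\eta\downarrow0$. The limit is
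$$p_+\int_0^\infty\{(1+s)^2/2\}^{-\alpha}ds=\frac{2^\alpha p_+}{2\alpha-1}.$$
The left tail follows on replacing $(S_1,S_2)$ by $(-S_2,-S_1)$.

**The mean.** The tails show that $\mathbb W$ is integrable. We use stationarity, as Groeneboom (1989) does in the Brownian case. Let $\Gamma$ be the convex minorant of $S(t)+t^2/2$, and put $D(t)=S(t)+t^2/2-\Gamma(t)\ge0$. A time shift replaces $S$ by a copy of itself and changes the parabola by an affine function. Thus $\Gamma'(t)-t$ is distributed as $\mathbb W$ for every $t$, and $D(1)$ is distributed as $D(0)$. Moreover,
$$\int_0^1[\Gamma'(t)-t]\,dt=S(1)-[D(1)-D(0)].$$
It follows that $D(1)-D(0)$ is integrable. For each $y$, the variable $\min\{D(1),y\}-\min\{D(0),y\}$ has mean zero and is bounded in absolute value by $|D(1)-D(0)|$. Dominated convergence gives $E[D(1)-D(0)]=0$, and hence $E\,\mathbb W=0$. ∎

### Proof of Theorem 3

Put $\eta=1/(2L^4)$ and $h(u,w)=\min\{1,1/[n\rho^2g_0(u,w)]\}$. Define $P_1$ through the regression
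$$\mu_1(u,w)=\mu_0(u,w)+\eta\,\big(\rho-|F_0(u)-F_0(a)|\big)_+\,\frac{h(u,w)}{\Lambda_u(n\rho^2)} .$$
Then $0\le\mu_1-\mu_0\le\eta L^3\le1/L$, so $\mu_1$ takes values in $[0,1]$. Also,
$$\theta_1(u)=\theta_0(u)+\eta(\rho-|F_0(u)-F_0(a)|)_+,$$
which is non-decreasing and exceeds $\theta_0$ by $\eta\rho$ at $a$.

Since $g_0h^2\le h/(n\rho^2)$, we have $\int g_0h^2\,dQ_0\le\Lambda_u(n\rho^2)/(n\rho^2)$. The Kullback–Leibler divergence between the two sample laws is therefore at most
$$nL^2E_0(\mu_1-\mu_0)^2\le L^2\eta^2\int_{|F_0(u)-F_0(a)|\le\rho}\frac{F_0(du)}{\Lambda_u(n\rho^2)}\le2L^5\eta^2\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point testing bound gives the first claim.

For the second claim, Jensen's inequality gives
$$\Lambda_u(t)\ge\int\frac{dQ_0}{1+tg_0}\ge\frac1{1+t},\tag{5}$$
which suffices when $\alpha=2$. When $\alpha<2$, the bound $|\varepsilon|\le\omega+1$ gives
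$$NE_0[\varphi(\varepsilon/b_n)\mid A=u]\le4\Lambda_u(b_n)/r_n+4N/b_n^2.$$
The last term tends to zero, so Lemma 3(a) completes the proof. ∎

### Proof of Theorem 4

Write $\rho=\rho_n$ and $\Pi_u(t)=E_0[\min(1,\omega^2/t^2)\mid A=u]$. Integrating (B2) gives $\Pi_u\le L^3\Pi_{u'}$ and $\Lambda_u\le L^3\Lambda_{u'}$. By (5), $\rho+n\rho^3\ge1$, so $n\rho^3\ge1/8$.

**A tail bound.** Put $C_1=L^3+V+1$ and $C_2=C_1+5L+4$. We claim that, for $x\ge\rho$,
$$P_0\big(|\tilde\theta_n(a)-\theta_0(a)|>C_2x\big)\le C\sum_{l\ge0}n2^lx\,\Pi_a(n4^lx^2)+C(\rho/x)^6.\tag{6}$$
We may assume $x\le1/(4L)$, since otherwise the event is empty. Then $nx\ge1$, and $K:=\lceil nx\rceil\le2nx$.

The exceptional probabilities in (1) and (2) are at most $C(\rho/x)^6$, because $nx^2\ge n^{1/3}(x/\rho)^2/4$. Outside those events, there are at least $K$ observations on each side, $|\zeta_i|\le(V+1)x$, and
$$L^{-1}(i/n-3x)\le\pm m_{\pm i}\le L(i/n+3x).\tag{7}$$

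Write $\xi_i-\theta_0(A_i)=e_i+\zeta_i$. Here $e_i$ is $\omega_i[Y_i-\mu_{n,v}(A_i,W_i)]$ minus its conditional mean given the exposures and the training data. Fix a fold, a side and $l\ge0$. Consider the members of that fold among the first $2^lK$ observations on that side, and put $t_l=n4^lx^2$.

Replacing $\omega_i$ by $\omega_iI(\omega_i\le t_l)$ changes each conditional mean by at most $\Lambda_{A_i}(t_l)\le L^3x$. By a union bound and Kolmogorov's inequality, with probability at least $1-C2^lK\,\Pi_a(t_l)$, no weight exceeds $t_l$ and the centered truncated partial sums are at most $t_l/(8LV)$ in absolute value.

Take a union over folds, sides and $l$. We have $t_0\le xK$, and $t_l\le4k^2/n$ whenever $k>2^{l-1}K$. Thus, outside an event with probability bounded as in (6),
$$\Big|\sum_{i\le k}(e_{\pm i}+\zeta_{\pm i})\Big|\le\frac{k^2}{2Ln}+C_1xk+xK\qquad\text{for all }k.\tag{8}$$

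Let $c=\theta_0(a)+C_2x$. By (7) and (8),
$$\sum_{i\le k}(\xi_{-i}-c)\le(3+C_1-C_2)xk+xK\le xK\quad\text{for all }k,$$
$$\sum_{i\le K}(c-\xi_{+i})\ge(C_2-5L-C_1-2)xK=2xK .$$
Hence $M^-(c)<M^+(c)$, and $\theta_n(a)\le c$ by Lemma 1. Exchanging the two sides gives $\theta_n(a)>\theta_0(a)-C_2x$. This proves (6).

**Part (i).** Substituting $t=n4^lx^2$ in each term,
$$\int_\rho^\infty\sum_{l\ge0}n2^lx\,\Pi_a(n4^lx^2)\,dx\le\int_{n\rho^2}^\infty\Pi_a(t)\,dt\le2\Lambda_a(n\rho^2)=2\rho .$$
Integrating (6) now gives the claim.

**Part (ii).** By Karamata's theorem, $\Lambda_a$ is regularly varying with index $1-\alpha$, which gives the order of $\rho$. Use $\Pi_a(t)\le\Lambda_a(t)/t$ and Potter's bounds in (6), with $x=y\rho$. For each small $\eta>0$, all large $n$ and all $y\ge1$, the right side is at most $Cy^{1-2\alpha+\eta}$. Integrating against $y^{p-1}$ gives the claim.

**Part (iii).** Let $\mathscr E_i$ be the event that $A_i\le a$, $Y_i=1$, $\omega_i>4Ln$ and $\sum_{j\ne i}\omega_j\le2n$. These events are disjoint. Since $E_0\omega=1$, Markov's inequality, independence and (B2) give
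$$P_0(\mathscr E_i)\ge G_a(4L^2n)/(2L^3).$$
On $\mathscr E_i$, we have $\xi_i>4n$ and $\xi_j\ge-\omega_j$ for all $j$. Every block average containing observation $i$ therefore exceeds one. By the max-min formula, $\tilde\theta_n(a)=1$, and the error is at least $1/L$. Summing over $i$ completes the proof. ∎

### Proof of Theorem 5

Condition on the exposures. The pseudo-outcomes are then independent, with means $\theta_0(A_i)$. Put $c=\theta_0(A_{+K})+x$. In bounding the probability that $\theta_n^\downarrow(a)>c$, we may assume $c<1$.

**The left side.** Put $Z_i=(1-Y_{-i})\omega_{-i}\in[0,\omega_{-i}]$. By monotonicity, $\xi_{-i}-c\le-(Z_i-EZ_i)-x$. Since $e^{-z}-1+z\le\varphi(z)$ for $z\ge0$,
$$\log Ee^{-(Z_i-EZ_i)/t}\le E\varphi(Z_i/t)\le\Lambda_{A_{-i}}(t)/t\le x/t .$$
Thus $\exp\{t^{-1}\sum_{i\le k}(\xi_{-i}-c)\}$ is a non-negative supermartingale. It follows that $P[M^-(c)>z]\le e^{-z/t}$, and so $EM^-(c)\le t$.

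**The right side.** The increments $c-\xi_{+i}$ are at most one, and their means are at least $x$ for $i\le K$. For $z\ge0$, let $\sigma$ be the first time their sum exceeds $z$. By optional stopping,
$$x\,E\min(\sigma,K)\le E\sum_{i\le\min(\sigma,K)}(c-\xi_{+i})\le z+1 .$$
Hence $P[M^+(c)\le z]\le P(\sigma>K)\le(z+1)/(Kx)$.

The two sides are independent, so
$$P[M^+(c)\le M^-(c)]\le\frac{EM^-(c)+1}{Kx}\le\frac{t+1}{Kx}.$$
By Lemma 1, this bounds the probability of the upper deviation. For the lower deviation, take $c=\theta_0(A_{-K})-x$, which we may assume positive. Exchanging the sides, with $Z_i=Y_{+i}\omega_{+i}$, gives the same bound for $P[M^-(c)\le M^+(c)]$. This proves the first claim.

**The squared error.** Assume (B1)–(B2), and let $y\ge1$ with $y\rho_n\le1/(4L)$. Take
$$t=n\rho_n^2/y,\qquad x=L^3y\rho_n,\qquad K=\lceil ny\rho_n\rceil.$$
These values are admissible because $\Lambda_u(t)\le y\Lambda_u(n\rho_n^2)\le x$. By (2), except with probability $2e^{-2ny^2\rho_n^2}$, there are at least $K$ exposures on each side and $|m_{\pm K}|\le5Ly\rho_n$. Using $y\rho_n\le1$ and $n\rho_n^3\ge1/8$,
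$$P_0\big(|\theta_n^\downarrow(a)-\theta_0(a)|>(5L+L^3)y\rho_n\big)\le\frac2{y^3}+\frac2{ny^2\rho_n^2}+2e^{-2ny^2\rho_n^2}\le\frac C{y^3}.$$
For larger $y$, the event is empty. Integrating against $y$ gives the second claim. ∎

### Proof of Theorem 6

By Theorem 1, the standardized subsample estimates converge jointly to independent copies of $\mathbb W$. Since $\mathbb W$ has no atoms, their sample variance is almost surely positive. Thus $T_{n,m}$ converges to the Student statistic $T_m$ of these copies.

By Giné et al. (1997), the Student statistic of independent, identically distributed variables is asymptotically standard normal if and only if their law has mean zero and lies in the normal domain of attraction. This holds for Chernoff's distribution. For $\alpha<2$, Theorem 2 shows that the mean is zero, and there are three cases:

- If $\alpha>3/2$, the variance is finite.
- If $\alpha=3/2$, the truncated second moment grows logarithmically, so it is slowly varying.
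- If $\alpha<3/2$, the tails are regularly varying with index $-\alpha'$, where $\alpha'=2\alpha-1<2$. This excludes the normal domain of attraction.

In the last case, $T_m$ converges to $J_1/J_2^{1/2}$ (Logan et al., 1973; LePage et al., 1981). Here $J_1$ is the compensated sum, and $J_2$ the sum of squares, of the points of a Poisson process with tail intensities $p_\pm x^{-\alpha'}$.

As $\alpha'\downarrow1$, the variable $J_2$, the compensated sum of the points in $[-1,1]$, and the uncompensated sum of the remaining points are all tight. The compensator of the remaining points is $(p_+-p_-)\alpha'/(\alpha'-1)$, which diverges when $p_+\ne p_-$. Hence $|J_1|/J_2^{1/2}\to\infty$ in probability, and the coverage tends to zero. ∎

### Proof of Theorem 7

Put $T=k/N\to\infty$. In the notation of the proof of Theorem 1,
$$\bar\xi_\pm-\theta_0(a)=(k/n)\,C^\pm(T)/T^2.$$
The drift contributes $\pm\tau/2+o_P(1)$ to $C^\pm(T)/T^2$. The noise contributes $O_P(1/T)$ by Lemmas 2(b) and 3, and the nuisance terms contribute $o_P(1)$. Thus $\tau_n\to\tau$ and $\bar\xi\to\theta_0(a)$ in probability.

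Let $\mathbb E_k$ denote the average over the $2k$ selected observations. Write $\hat X_i:=(\xi_i-\bar\xi)/b_n=X_i+D_i$, where $X_i=\varepsilon_i/b_n$. The variable $b_nD_i$ equals $\Delta_v(O_i)$ plus a term that is uniformly $o_P(1)$. By (A4c) and $N/b_n^2=O(1)$,
$$N\,\mathbb E_k\varphi(D)=o_P(1).\tag{9}$$

Let $|f|\le C\varphi$, and split $N\mathbb E_kf(X)$ according to whether $|X_i|\le2y$. Given the exposures, the first part has variance $O(yN/k)\to0$. By Lemma 3(c), the expected absolute value of the second part is arbitrarily small in the limit when $y$ is large. Therefore $N\mathbb E_kf(X)$ differs from its conditional mean by $o_P(1)$. By Lemma 3,
$$N\mathbb E_k\varphi(X)\le C+o_P(1),\qquad N\mathbb E_kf_s(X)=\Psi(s)+o_P(1).\tag{10}$$

For $0<\eta\le1$,
$$|f_s(x+d)-f_s(x)|\le C_s|d|\min(1,|x|+|d|)\le C_s\{\eta\,\varphi(x)+2\eta^{-1}\varphi(d)\}.$$
Together with (9), this shows that (10) also holds with $\hat X$ in place of $X$.

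Every subsequence now has a further subsequence along which these statements, for rational $s$, and the convergence $\tau_n\to\tau$ hold almost surely. They extend to all $s$, because $|f_s-f_{s'}|\le C|s-s'|\varphi$ for $s,s'$ in a bounded set.

Given the data, the variables $e_i^*/b_n$ are independent with mean zero. Lemma 2(b)–(c) therefore verifies the hypotheses of Lemma 5 for $z^*$. It follows that the conditional law of the resampled fit, divided by $r_n$, converges in probability to the law of $\tau^\beta\mathbb W$.

This law has no atoms, and by Theorem 1 it is also the limit of $r_n^{-1}[\theta_n(a)-\theta_0(a)]$. The bootstrap and sampling distribution functions are thus uniformly close in probability, which gives the stated coverage. ∎
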